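# The Optimal Polynomial Factor in the Lower Tail of Conditional Guesswork

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the lower-tail exponent of guesswork predicts the probability of guessing an i.i.d. sequence of length $n$ within a given number of attempts. The exponent yields an upper bound on this probability. We show that the worst-case ratio of the bound to the probability is of order $\sqrt n\,K^{1/4}$. The worst case is taken over all sources on $K$ symbols, all discrete memoryless side-information channels and all numbers of attempts. When both $n$ and $K$ grow, the ratio is asymptotic to $\sqrt{\pi n/8}\,K^{1/4}$, and an erasure channel is asymptotically extremal. Without side-information, or for a given realization of it, we determine the worst-case ratio up to absolute constants and find a transition at $n=K^2$. For the upper tail, no source-independent factor exists. Finally, we bound the excess length of passwords designed from the exponent.

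## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. pairs, where $X_i$ takes one of $K$ values. A guesser who observes $\mathbf Y$ tests candidates for $\mathbf X$ in decreasing order of posterior probability. The number of tests $G(\mathbf X|\mathbf Y)$ is the conditional version of the guesswork of Massey [Mas94]. When $\mathbf X$ is a password and an attacker has $M$ attempts, the quantity of interest is the lower tail $S(M)=\Pr\{G(\mathbf X|\mathbf Y)\le M\}$.

Arikan [Ari96] found the growth rate of the moments of guesswork. Large-deviation principles are due to Christiansen and Duffy [CD13], Beirami et al. [BCC+19] and, with side-information, Li [Li19]. Girish, Motter and Telatar [GMT26] recently expressed the conditional tail exponents $e^{\gtrless}_{X|Y}(h)$ through tilted distributions. Their result suggests the estimate
$$B(M)=\exp\big[-n\,e^<_{X|Y}(\tfrac1n\log M)\big]$$
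for $S(M)$, and they remark that type-counting gives finite-$n$ bounds that agree up to polynomial factors. However, the degree of such polynomials grows with the alphabet sizes. This matters in their password example, where $n=24$ and $K=100$.

Finer estimates are available for related problems. Sason and Verdú [SV18] give one-shot converses for list decoding in terms of the Arimoto–Rényi entropy, and the inequality $S\le B$ is a standard bound of this kind. Finite-length bounds and expansions for compression with side-information appear in [Hay18, GK21, CHDH21]. These refinements, like the Bahadur–Rao theorem [BR60], involve constants that depend on the source. To our knowledge, the best factor valid for all sources has not been determined.

In this paper, we show that the supremum of $B(M)/S(M)$ is of order $\sqrt n\,K^{1/4}$, however large the side-information alphabet is allowed to be. We also find its exact leading constant as $n,K\to\infty$ (Theorem 2). A factor $\sqrt n$ is familiar from [BR60]. The new points are the uniformity in the source and in $M$, the power of $K$, and the constant. We first solve the same problem, up to absolute constants, in the two other settings of [GMT26]: no side-information, and a given sequence $\mathbf y$ (Theorem 1). We do not compute the absolute constants.

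## 2 Preliminaries

We first reduce the ratio $S/B$ to a question about a sum of independent random variables. We then prove the estimates on such sums that we need.

### 2.1 Notation

Logarithms are natural, and $u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The alphabets $\mathcal X,\mathcal Y$ are finite, $|\mathcal X|=K\ge2$, and $P_Y$ has full support. We write
$$L=\log K,\qquad \nu=\tfrac12\log n,\qquad \Lambda=L+2\nu=\log(nK).$$

For $\theta\le1$, put $\lambda=1/(1-\theta)\in(0,\infty]$ and $\phi(\theta)=\sum_y\|P_{XY}(\cdot,y)\|_\lambda$. For $M\ge1$, define
$$B(M)=\min_{0\le\theta\le1}M^\theta\phi(\theta)^n,\qquad B(M|\mathbf y)=\min_{0\le\theta\le1}M^\theta\prod_{i=1}^n\|P_{X|Y}(\cdot|y_i)\|_\lambda .$$
We check in Section 2.2 that this agrees with the introduction. Let $S(M|\mathbf y)$ be the success probability given $\mathbf Y=\mathbf y$. Hölder's inequality gives $S(M)\le B(M)$ and $S(M|\mathbf y)\le B(M|\mathbf y)$. The factors we study are
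$$\Gamma(n,K)=\sup\frac{B(M)}{S(M)},\qquad \Gamma_{\rm fix}(n,K)=\sup\frac{B(M|\mathbf y)}{S(M|\mathbf y)}.$$
The suprema run over all $\mathcal Y$, $P_{XY}$, $\mathbf y$ and positive integers $M$. Let $\Gamma_0(n,K)$ be the first supremum restricted to $|\mathcal Y|=1$, so that $\Gamma_0\le\Gamma_{\rm fix}$.

### 2.2 Tilting and randomized lists

The tilted distributions of [GMT26] are
$$V(x|y)=\frac{P_{XY}(x,y)^\lambda}{\sum_{x'}P_{XY}(x',y)^\lambda},\qquad Q(y)=\frac{\|P_{XY}(\cdot,y)\|_\lambda}{\phi(\theta)},$$
defined by their limits at $\theta=1$. Whenever $V(x|y)>0$,
$$P_{XY}(x,y)=\phi(\theta)\,Q(y)\,V(x|y)^{1-\theta}.\tag{1}$$
The symbols $\mathbb P,\mathbb E$ refer to the tilted law $(QV)^n$. Set
$$Z_i=-\log V(X_i|Y_i),\qquad W=\sum_i(Z_i-\mathbb EZ_i),\qquad a=\mathbb EW_+ .$$
Since $\mathbb E[e^{Z_i}|Y_i]$ is the size of the support of $V(\cdot|Y_i)$,
$$Z_i\ge0,\qquad \mathbb Ee^{Z_i}\le K.\tag{2}$$

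The function $\log\phi$ is convex by Hölder's inequality. Its derivative is $-\mathbb EZ_1=-H_{QV}(X|Y)$, including the one-sided derivative at $\theta=1$. At an interior minimizer for $B(M)$, we therefore have $H_{QV}(X|Y)=h:=\frac1n\log M$, and (1) gives $B(M)=\exp[-nD(QV\|P_{XY})]$. This is the exponent in [GMT26, Theorem 2]. In the same way, $B(M|\mathbf y)$ corresponds to [GMT26, Theorem 1]. Those theorems assume unique most likely symbols. By continuity in $P_{XY}$, that restriction does not change our suprema.

**Lemma 1 (Randomized lists).** *Let $M$ be a positive integer, let $\theta$ attain the minimum in $B(M)$, and put $R=S(M)/B(M)$. If $\psi(\mathbf x,\mathbf y)\in[0,1]$ satisfies $\mathbb E[\psi e^W|\mathbf Y]\le1$, then $R\ge\mathbb E[\psi e^{\theta W}]$.*

*The same holds for $R=S(M|\mathbf y)/B(M|\mathbf y)$, with $\theta$ the corresponding minimizer and with $\mathbb E$ and $W$ defined from $\prod_iV(\cdot|y_i)$.*

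*Proof.* Set $\psi=0$ off the support of the tilted law, and let $\tau=\sum_i\mathbb EZ_i-\log M$. By the definition of $W$ and by (1),
$$\sum_{\mathbf x}\psi(\mathbf x,\mathbf y)=M\,\mathbb E[\psi e^{W+\tau}|\mathbf y],\qquad \sum_{\mathbf x,\mathbf y}P_{XY}^n\psi=B(M)\,\mathbb E[\psi e^{\theta(W+\tau)}].\tag{3}$$
If the first sum is at most $M$ for every $\mathbf y$, the second is at most $S(M)$.

For $0<\theta<1$ we have $\tau=0$, and the claim follows. For $\theta=0$ we have $\tau\le0$, so the same $\psi$ works. For $\theta=1$ we have $\tau\ge0$, and we use $e^{-\tau}\psi$. The proof for given $\mathbf y$ is identical. ∎

The choice $\psi=\min(1,e^{-W})$ samples guesses from the tilted law, as in randomized guessing [MC20]. Together with Jensen's inequality, it gives
$$R\ge\mathbb Eg(W)\ge e^{-a},\qquad g(u):=\min\{e^{\theta u},e^{-(1-\theta)u}\}.\tag{4}$$
For given $\mathbf y$, we may also take $\psi=\mathbf 1\{W\le t\}/\max(1,\mathbb E[e^W;W\le t])$. This gives, for every real $t$,
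$$R\ge\min\{F(t),e^{-(1-\theta)t}\},\qquad F(t):=\mathbb E[e^{\theta W};W\le t].\tag{5}$$

To construct examples, we reverse the tilting. Choose $\theta\in(0,1)$, $Q$ and $V$, and set
$$P_{XY}\propto QV^{1-\theta},\qquad M_*=e^{n\mathbb EZ_1},\qquad M=\lfloor M_*\rfloor.$$
By convexity, $\theta$ is a minimizer for $B(M_*)$. Let $\psi$ be the indicator of the first $M$ guesses. Then (3), applied with $M_*$, and the definition of $B$ give
$$\frac{S(M)}{B(M_*)}=\mathbb E[\psi e^{\theta W}],\qquad \mathbb E[\psi e^W|\mathbf Y]\le1,\qquad \frac{B(M)}{B(M_*)}\ge\frac M{M_*}\ge\frac12 .\tag{6}$$

### 2.3 Sums that cross a level

In this subsection, $Z_1,\dots,Z_n$ are any independent, finitely valued variables satisfying (2). Let $\sigma_i^2=\operatorname{Var}Z_i$ and $s^2=\sum_i\sigma_i^2$. Take independent copies $Z_i'$, and put $\Delta_i=|Z_i-Z_i'|$ and $W^i=W-Z_i+Z_i'$. Then
$$\mathbb E\Delta_i^2=2\sigma_i^2,\qquad \mathbb Ee^{\Delta_i}\le2K,\qquad \mathbb Ee^{(\Delta_i-L)_+}\le3 .$$

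Our main tool is a standard identity from Stein's method [CGS11]:
$$\mathbb E[W;W>t]=\sum_i\mathbb E[\Delta_i;\,W\le t<W^i].\tag{7}$$
To verify it, write the left side as $\sum_i\mathbb E[Z_i-Z_i';W>t]$. By the symmetry between $Z_i$ and $Z_i'$, the part where also $W^i>t$ vanishes, and the rest equals the right side.

We also use two classical inequalities for independent variables $\xi_i$.

- *Rosenthal* [Ros70]. If the $\xi_i$ are centered, then $\mathbb E|\sum\xi_i|^3\le C(\sum\mathbb E\xi_i^2)^{3/2}+C\sum\mathbb E|\xi_i|^3$.
- *Kolmogorov–Rogozin* [Rog61]. If $\mathbb P(\xi_i\in I)\le1-p_i$ for all closed intervals $I$ of length $\zeta$, then $\mathbb P(\sum\xi_i\in I)\le C(\sum p_i)^{-1/2}$ for all such $I$.

When $a<\Lambda/4$, (4) already gives $R\ge(nK)^{-1/4}$. The next three lemmas treat the other case.

**Lemma 2 (Moments).** *If $a\ge\Lambda/4$, then $\Lambda/2\le s\le Ca$, and for $j\in\{2,3\}$ and $0\le\alpha\le3/4$,*
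$$\sum_i\mathbb E\big[\Delta_i^je^{\alpha(\Delta_i-L)_+}\big]\le Cn^\alpha\Lambda^{j-2}s^2 .$$

*Proof.* First, $s\ge\mathbb E|W|=2a\ge\Lambda/2$.

If $\Delta_i\le\Lambda$, the $i$th integrand is at most $n^\alpha\Lambda^{j-2}\Delta_i^2$. If $\Delta_i=\Lambda+u$ with $u>0$, then $\Delta_i^j\le C\Lambda^je^{u/4}$ because $\Lambda\ge\log2$. The integrand is then at most $Cn^\alpha\Lambda^je^{\Delta_i-\Lambda}$. Since $\sum_i\mathbb Ee^{\Delta_i-\Lambda}\le2$, the displayed bound follows.

As $\mathbb E|Z_i-\mathbb EZ_i|^3\le\mathbb E\Delta_i^3$, Rosenthal's inequality now gives $\mathbb E|W|^3\le Cs^3$. Hence $s^4\le\mathbb E|W|\,\mathbb E|W|^3\le Cas^3$. ∎

**Lemma 3 (Mass below a level).** *Let $f_t(u)=\min\{1,e^{(u-t+L)/2}\}\mathbf 1\{u\le t\}$. If $a\ge\Lambda/4$ and $\mathbb E[W;W>t]\ge a/2$, then $\mathbb Ef_t(W)\ge c/\sqrt n$.*

*Proof.* On $\{W\le t<W^i\}$ we have $t-W<\Delta_i\le Z_i'$, so $f_t(W)e^{(Z_i'-L)_+/2}\ge1$. Insert this factor in (7) and average over $Z_i'$ by the Cauchy–Schwarz inequality, using $\mathbb Ee^{(Z_i'-L)_+}\le2$. This yields
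$$a/2\le\sqrt2\,\mathbb E[f_t(W)U],\qquad U=\sum_i\big(\sigma_i+|Z_i-\mathbb EZ_i|\big).$$
Here $\mathbb EU\le2\sqrt n\,s$ and $\operatorname{Var}U\le s^2$. Put $p=\mathbb Ef_t(W)$. Since $0\le f_t\le1$, we obtain $a/2\le\sqrt2\,s\,(2\sqrt n\,p+\sqrt p)$. As $s\le Ca$, this forces $p\ge c/\sqrt n$. ∎

**Lemma 4 (Mass on both sides of the mean).** *Let the $Z_i$ be i.i.d. with variance $\sigma^2$, and let $a\ge\Lambda/4$ and $A\ge1$. Suppose that $f:\mathbb R\to[0,A]$ and $0\le w(d)\le e^{(d-L)_+/4}$ satisfy*
$$w(v-u)\,[f(u)+f(v)]\ge1\qquad\text{for all }u\le0<v.\tag{8}$$
*Put $m=\frac12\mathbb E[\Delta_1w(\Delta_1)]$. Then*
$$1\le\frac{nm}{a}\,\mathbb Ef(W)+CA^{1/3}n^{1/4}\big(\mathbb Ef(W)\big)^{2/3}.\tag{9}$$
*In particular, along any sequence of such instances with $A$ fixed and $n\to\infty$,*
$$\liminf\sqrt n\,\mathbb Ef(W)\ge\liminf\frac as\cdot\frac\sigma m .\tag{10}$$

*Proof.* Insert (8) in (7) with $t=0$, and swap $Z_i$ and $Z_i'$ in the terms containing $f(W^i)$. We get
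$$a\le\mathbb E[f(W)U^-;W\le0]+\mathbb E[f(W)U^+;W>0],$$
where $U^\pm=\sum_i\Delta_iw(\Delta_i)\mathbf 1\{\pm(Z_i-Z_i')>0\}$. Both sums have independent terms and mean $nm$.

Rosenthal's inequality and Lemma 2, with $(j,\alpha)=(2,\frac12)$ and $(3,\frac34)$, give $\|U^\pm-nm\|_3\le Cn^{1/4}a$. Also $\|f(W)\|_{3/2}\le A^{1/3}(\mathbb Ef(W))^{2/3}$. Hölder's inequality gives (9).

Along any subsequence on which $\sqrt n\,\mathbb Ef(W)$ is bounded, the last term of (9) is $O(n^{-1/12})$. This proves (10). ∎

## 3 Optimal polynomial factors

We begin with the two settings in which the side-information does not fluctuate. Define
$$\Phi=\Phi(n,K)=\begin{cases}(nK)^{1/4}\exp\Big(\dfrac{\log^2n}{16\log K}\Big),& n\le K^2,\\[2mm] 2\sqrt n\,\dfrac{\log K}{\log n},& n\ge K^2.\end{cases}$$
Equivalently, $\log\Phi=(L+\nu)^2/(4L)$ for $\nu\le L$, and $\Phi=\sqrt n\,L/\nu$ for $\nu\ge L$.

**Theorem 1 (No side-information, or given $\mathbf y$).** *For all $n\ge1$ and $K\ge2$,*
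$$\Gamma_0(n,K)\asymp\Gamma_{\rm fix}(n,K)\asymp\Phi(n,K).$$

*Proof.* We first show that $R=S(M|\mathbf y)/B(M|\mathbf y)\ge c/\Phi$. Note that $(nK)^{1/4}\le C\Phi$. This is clear for $\nu\le L$, and for $\nu\ge L$ it follows from $\nu/L\le Ce^{(\nu-L)/4}$. By (4), we may therefore assume $a\ge\Lambda/4$.

In each of three cases, we choose $t\in[0,\Lambda]$ with $e^{(1-\theta)t}\le C\Phi$. By (5), it then suffices to prove
$$F(t)\ge c\,e^{-(1-\theta)t}.\tag{11}$$
If $\mathbb E[W;W>t]<a/2$, then $F(t)\ge\mathbb P(0<W\le t)\ge a/(2\Lambda)\ge1/8$, and (11) holds. Otherwise, Lemma 3 gives $\mathbb Ef_x(W)\ge c/\sqrt n$ for every $x\in[0,t]$. We assume this below.

*Case 1: $\theta\ge\frac12$.* Take $t=\theta\Lambda$, so that $(1-\theta)t\le\Lambda/4$. We have $e^{\theta(u-t+L)}\mathbf 1\{u\le t\}\ge f_t(u)^{2\theta}$. Jensen's inequality gives $F(t)\ge c\,e^{\theta(t-L)}n^{-\theta}$, which is (11).

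*Case 2: $\theta<\frac12$ and $\nu\le8L$.* Take $t=\theta L+\nu$. Then $(1-\theta)t$ is at most $(L+\nu)^2/(4L)$, and at most $\nu$ when $\nu\ge L$. Hence $e^{(1-\theta)t}\le8\Phi$. Now $e^{\theta(u-t+L)}\mathbf 1\{u\le t\}\ge f_t(u)$, so $F(t)\ge c\,e^{\theta(t-L)-\nu}$, which is (11).

*Case 3: $\theta<\frac12$ and $\nu>8L$.* Take $t=(\log\Phi)/(1-\theta)$. Here $\log(\nu/L)\le3\nu/8$, so $L+\nu/2\le t\le2\nu$. For every $u$,
$$\int_L^tf_x(u)\,dx\le(L+2)\,e^{\theta u}\mathbf 1\{u\le t\}.$$
Indeed, the integral is at most $L+2$ for $u\ge0$ and at most $2e^{u/2}$ for $u<0$. Taking expectations gives $F(t)\ge c\nu/(L\sqrt n)=c/\Phi$, which is (11).

It remains to show that $\Gamma_0\ge c\Phi$. We use the construction (6) with $|\mathcal Y|=1$. Let $V$ have one mass $1-p$ and $K-1$ masses $p/(K-1)$, where $p\in[\frac13,\frac34]$. Then
$$W=d(N-np),\qquad N\sim\mathrm{Bin}(n,p),\qquad d=\log\frac{(K-1)(1-p)}p.$$
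Both choices below have $d>0$. For real $t$, let $t^-$ be the largest point of $d(\mathbb Z-np)$ strictly below $t$. Split the expectation in (6) into $\{W<t\}$ and $\{W\ge t\}$. Since every atom of $N$ has mass at most $C/\sqrt n$,
$$\frac1{2\Gamma_0}\le\frac C{\sqrt n}\cdot\frac{e^{\theta t^-}}{1-e^{-\theta d}}+e^{-(1-\theta)t}.\tag{12}$$

If $\nu\le L-2$, then $K\ge8$. Choose
$$\theta=\frac{L-\nu}{2L},\qquad p=\frac{\lfloor n/2\rfloor+\theta}n,\qquad t=(1-\theta)d.$$
Then $p\in[\frac13,\frac34]$, $|d-L|\le C$, $\theta d\ge c$ and $t^-=-\theta d$. Since $\nu+\theta^2L=(1-\theta)^2L=\log\Phi$, both terms of (12) are at most $C/\Phi$.

If $\nu>L-2$, choose $\theta=1/(\nu+2)$, $p=\frac13$ and $t=\nu$. Then $L\le d\le2L$ and $\theta d\le2$. The right side of (12) is at most $C(\nu+2)/(L\sqrt n)\le C/\Phi$. ∎

The bound (5) is not available after averaging over $\mathbf Y$, because the guesser cannot transfer unused guesses from one observation to another. The worst case is then of a different order.

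**Theorem 2 (Averaged side-information).** *For all $n\ge1$ and $K\ge2$,*
$$\Gamma(n,K)\asymp\sqrt n\,K^{1/4}.$$
*Moreover, as $n\to\infty$ and $K\to\infty$ at arbitrary relative rates,*
$$\Gamma(n,K)=(1+o(1))\sqrt{\frac{\pi n}8}\,K^{1/4}.$$
*Both lower bounds are attained by a uniform source observed through an erasure channel.*

*Proof.* **The example.** Let $j=\lfloor n/2\rfloor$, $p=(j+\frac12)/n\in[\frac12,\frac34]$ and $\theta=\frac12$. Let $X$ be uniform and erased with probability $\epsilon$, where
$$\frac{\epsilon}{1-\epsilon}=\sqrt K\,\frac p{1-p}.$$
Under the tilted law, the erasure probability is $p$. The variable $Z_i$ equals $L$ on an erasure and $0$ otherwise. Thus $M_*=K^{j+1/2}$ and $W=L(N-j-\frac12)$, where $N\sim\mathrm{Bin}(n,p)$.

Since $W$ is a function of $\mathbf Y$, (6) implies $\mathbb E[\psi|\mathbf Y]\le\min(1,e^{-W})$. Therefore
$$\frac{S(M)}{B(M_*)}\le\mathbb Ee^{-|W|/2}\le\frac{2K^{-1/4}}{1-K^{-1/2}}\,\max_k\mathbb P(N=k).\tag{13}$$
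The maximum is at most $C/\sqrt n$ and is asymptotic to $\sqrt{2/(\pi n)}$. Also $M/M_*\ge\frac12$, and $M/M_*\to1$ as $K\to\infty$. Both lower bounds follow.

**The order of the upper bound.** Consider any source and any $M$. By (4), we may assume $a\ge\Lambda/4$. We drop the index from $Z_1,Z_1',\Delta_1$, and put
$$\hat g=K^{1/4}g,\qquad\kappa=\theta(1-\theta),\qquad\eta=\theta^\theta(1-\theta)^{1-\theta}\le1.$$
For $u\le0<v$, the weighted AM–GM inequality gives
$$\eta\,[g(u)+g(v)]\ge g(u)^{1-\theta}g(v)^\theta=e^{-\kappa(v-u)}.$$
As $\kappa\le\frac14$, Lemma 4 applies for every $A\ge1$ to
$$f=\min(A,\hat g),\qquad w(d)=\max\{1/A,\ \eta e^{\kappa d-L/4}\}.\tag{14}$$
By Hölder's inequality, every event $\mathcal E$ satisfies
$$\mathbb E\big[\Delta e^{(\Delta-L)_+/4};\mathcal E\big]\le\sqrt2\,\sigma\cdot3^{1/4}\,\mathbb P(\mathcal E)^{1/4}\le2\sigma\,\mathbb P(\mathcal E)^{1/4}.\tag{15}$$
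In particular $m\le\sigma$, so $nm/a\le C\sqrt n$ by Lemma 2. With $A=1$, (9) gives $\mathbb Ef(W)\ge c\min(n^{-1/2},n^{-3/8})$. By (4), $K^{1/4}R\ge\mathbb Ef(W)\ge c/\sqrt n$, as required.

**The constant.** Suppose, for a contradiction, that there is a sequence of instances with $n,K\to\infty$ and
$$\sqrt n\,K^{1/4}R\to\ell<\sqrt{8/\pi}.$$
By (4), eventually $a\ge\Lambda/4$. Put $m_0=\frac\eta2\mathbb E[\Delta e^{\kappa\Delta-L/4}]\le\sigma$. Pass to a subsequence on which $a/s\to a_0$ and $m_0/\sigma\to\mu$. By Lemma 2, $a_0>0$.

For the pair (14) we have $m\le m_0+\sigma/A$. Hence (10) gives $\ell\ge a_0/(\mu+1/A)$ for every $A$, and so
$$\mu>0,\qquad\ell\ge a_0/\mu.\tag{16}$$
We will show that $a_0=1/\sqrt{2\pi}$ and $\mu\le\frac14$.

*Step 1: the tilt tends to $\frac12$, and $W/s$ is asymptotically normal.* The Cauchy–Schwarz and Jensen inequalities give $m_0\le\sigma(2K)^\kappa K^{-1/4}$. Since $\mu>0$, we get $\kappa\to\frac14$. Hence $\theta\to\frac12$ and $\eta\to\frac12$.

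Let $q=\mathbb P(\Delta>L-\sqrt L)$. By (15), $m_0\le\sigma(e^{-\sqrt L/4}+q^{1/4})$, so $q$ is eventually bounded away from zero. Moreover,
$$2\sigma^2\ge q\,(L-\sqrt L)^2.\tag{17}$$
Thus $\Lambda/s\to0$. Lemma 2 then gives $n\,\mathbb E|Z-\mathbb EZ|^3/s^3\to0$, and Lyapunov's central limit theorem applies to $W/s$. The variables $W/s$ have second moment one, so they are uniformly integrable. Therefore $a_0=1/\sqrt{2\pi}$.

*Step 2: $\mathbb P(Z>L+\zeta)\to0$ for every $\zeta>0$.* Otherwise, there are $\zeta\in(0,1)$ and a subsequence on which this probability is at least $\zeta$. We show that the guesser could then beat (4) by an unbounded factor.

Let $r(y)=\mathbb P(Z>L+\zeta\,|\,Y=y)$. Each symbol counted in $r(y)$ satisfies $1/K-V(x|y)\ge\zeta V(x|y)$. Hence
$$\mathbb P(Z\le L\,|\,Y=y)\ge\sum_x\big(V(x|y)-\tfrac1K\big)_+=\sum_x\big(\tfrac1K-V(x|y)\big)_+\ge\zeta r(y).$$
Given $Y=y$, every closed interval of length $\zeta$ therefore misses $Z$ with probability at least $\zeta r(y)$.

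Call $\mathbf y$ *good* if $\sum_ir(y_i)\ge n\zeta/2$. By Chebyshev's inequality, $\mathbf Y$ is good with probability $1-O(1/n)$. By the Kolmogorov–Rogozin inequality, $\mathbb P(W\in J|\mathbf y)\to0$ uniformly over good $\mathbf y$ and over intervals $J$ of any fixed length.

Fix $A>1$, and set
$$T=8\log A,\qquad t_0=\frac L{4(1-\theta)},\qquad J=[t_0-T,\,t_0+T].$$
Since $t_0\to\infty$, the function
$$\psi=\tfrac12\min(1,e^{-W})+\tfrac12Ae^{T-W}\,\mathbf 1\{W\in J,\ \mathbf Y\text{ good}\}$$
eventually satisfies the hypotheses of Lemma 1. For $v>0$ we have $\hat g(v)=e^{(1-\theta)(t_0-v)}$, which is at least $e^{-T}$ on $J$. Let $f_J=\max(f,A\mathbf 1_J)$, with $f$ as in (14). Lemma 1 gives
$$2K^{1/4}R\ge\mathbb Ef_J(W)-O(1/n).\tag{18}$$

Eventually $\theta\in[\frac14,\frac34]$, and then $f_J=A$ on $(0,t_0+T]$. If instead $v>t_0+T$, $u\le0$ and $v-u\le L+T/2$, then
$$\log\hat g(u)=\frac L4+\theta u\ge t_0-\theta L+\frac{\theta T}2\ge\log A,$$
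because $t_0\ge\theta L$. So $f_J$ satisfies (8) with the weight equal to $1/A$ for $d\le L+T/2$ and to $e^{(d-L)/4}$ for larger $d$. For this weight, (15) and Markov's inequality give
$$m\le\sigma/A+\sigma(2e^{-T/2})^{1/4}\le3\sigma/A.$$
Now (10) and (18) yield $2\ell\ge a_0A/3$, which is false for large $A$.

*Step 3: $\mu\le\frac14$.* Fix $\zeta>0$ and let $\mathcal E=\{\max(Z,Z')>L+\zeta\}$. By Step 2 and (15), $\mathcal E$ contributes $o(\sigma)$ to $m_0$. So does $\{\Delta\le L-\sqrt L\}$, as in Step 1. Outside $\mathcal E$ we have $\Delta\le L+\zeta$, and hence
$$m_0\le\big(\tfrac14+o(1)\big)e^{\zeta/4}Lq+o(\sigma).$$
For large $L$, outside $\mathcal E$, the inequality $\Delta>L-\sqrt L$ forces exactly one of $Z,Z'$ to exceed $L/2$. These variables are i.i.d., so $q\le\frac12+o(1)$. By (17),
$$Lq\le(1+o(1))\,\sigma\sqrt{2q}\le(1+o(1))\,\sigma.$$
Thus $\mu\le e^{\zeta/4}/4$ for every $\zeta>0$.

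Finally, (16) gives $\ell\ge4/\sqrt{2\pi}=\sqrt{8/\pi}$, a contradiction. ∎

One might hope to remove the factor $K^{1/4}$ by using the exponents in a different formula. The next example rules this out for any formula that changes only by a constant factor when the exponents change by $O(1/n)$.

**Proposition 1 (Nearly equal exponents).** *Let $n\ge1$, and let $K\ge4$ be a perfect square. There are two channels for the uniform source whose functions $\phi,\phi'$ satisfy $\frac12\le(\phi'(\theta)/\phi(\theta))^n\le2$ for all $\theta\le1$, while their success probabilities satisfy $S'(M)\ge cK^{1/4}S(M)$ for some $M$.*

*Proof.* The first channel is the erasure channel of Theorem 2, and $M=K^{j+1/2}$. Divide $\mathcal X$ into $\sqrt K$ equal blocks. The second channel reveals the block of $X$ with probability $\gamma=\sqrt{\epsilon(1-\epsilon)}/n$, and otherwise acts as the first. Then
$$\phi(\theta)=1-\epsilon+\epsilon K^{-\theta}\ge2n\gamma K^{-\theta/2},\qquad\phi'(\theta)=(1-\gamma)\phi(\theta)+\gamma K^{-\theta/2}.$$
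Hence $|\phi'/\phi-1|\le1/(2n)$, which gives the first claim.

With the second channel, one block output and $j$ erasures leave exactly $M$ candidates. Using $\epsilon=\phi(\frac12)p\sqrt K$ and $1-\epsilon=\phi(\frac12)(1-p)$, the probability of this event is
$$(1-\gamma)^{n-1}\sqrt{p(1-p)}\,\binom{n-1}jp^j(1-p)^{n-1-j}\,B(M).$$
Since $|j-(n-1)p|\le\frac14$, this is at least $cB(M)/\sqrt n$. Comparison with (13) proves the second claim. ∎

**Remark 1 (The upper tail).** The upper-tail estimate is $B^>(M)=\inf_{\rho\ge0}M^{-\rho}\phi(-\rho)^n$. It bounds $\Pr\{G\ge M\}$ by [Ari96] and Markov's inequality. Here no source-independent factor exists for any $n\ge2$, even when $K=2$.

To see this, take a uniform bit erased with probability $\epsilon$, and let $M=3$ and $b=\log_23$. Then $\Pr\{G\ge3\}\le\binom n2\epsilon^2$. With $z=\epsilon2^\rho$,
$$\phi(-\rho)^n=(1-\epsilon+z)^n\ge(1-\epsilon)^n\max(z,z^2)\ge(1-\epsilon)^nz^b.$$
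So $B^>(3)\ge(1-\epsilon)^n\epsilon^b$. As $b<2$, the ratio diverges when $\epsilon\to0$.

## 4 Application to password guessing

Fix a source in which $X$ is not a function of $Y$, a number of attempts $M$, and a target $\delta\in(0,1)$. We now write $S_n,B_n$ to show the length. Let $n^*$ be the shortest length with $S_n(M)\le\delta$. Let $n_B$ be the shortest length with $B_n(M)\le\delta$, which is the length certified by the exponent.

Since $M^\theta\ge1$, we have $B_n(M)\le B_{n^*}(M)^{n/n^*}$ for $n\ge n^*$. Theorem 2 gives $B_{n^*}(M)\le C\sqrt{n^*}K^{1/4}\delta$. Whenever this last bound is below one, it follows that
$$n^*\le n_B\le\left\lceil n^*\,\frac{\log(1/\delta)}{\log(1/\delta)-\frac12\log n^*-\frac14\log K-\log C}\right\rceil .$$

In terms of security level, the exponent understates $-\log_2S(M)$ by at most $\frac12\log_2n+\frac14\log_2K+O(1)$ bits, for every discrete memoryless leakage channel. Neither coefficient can be reduced. This holds already for the Zipf passwords with erasures considered in [GMT26], since the example in Theorem 2 is their limit as the Zipf parameter tends to zero.

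## 5 Conclusion

For i.i.d. pairs on finite alphabets, the lower-tail exponent of conditional guesswork gives the success probability to within a factor of order $\sqrt n\,K^{1/4}$, and no smaller order holds for all sources. The erasure channel attains this factor, including its leading constant when $n$ and $K$ both grow. Without averaging over the side-information, the optimal order is $\Phi(n,K)$. A small explicit constant valid for all $n$ and $K$, and the leading constants in Theorem 1, remain to be found.
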